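# Correctness of Backpropagation in Networks Without Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation has to assign some slope to a ReLU whose argument is exactly zero. When the network has biases, the result is known to be a Clarke subgradient at every parameter value. Without biases, the existing guarantees require that kinks are avoided or that the inputs meeting them are linearly independent. We remove both requirements. For a bias-free transformer with gated ReLU blocks, the slope $1/2$ is correct at every parameter value, depth, batch size and sequence length, and no other slope is. For plain ReLU networks we determine the datasets on which the default slope $0$ is always correct. We also give a deterministic method that returns a subgradient on every dataset at the cost of ordinary backpropagation. Finally, we classify all local tie-breaking rules for ReLU and max-pooling: a rule is correct exactly when it selects the maximizer of a random linear functional. For every rational slope other than $1/2$, deciding whether the output is a subgradient is NP-complete, already for one neuron.

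## 1 Introduction

Neural networks are trained by applying the chain rule to functions that do not satisfy it. The failures occupy a set of measure zero, but training does meet that set: layers are initialized at zero, weights are quantized, and pooling windows contain equal values. Bertoin et al. (2021) found that in 16-bit arithmetic the value assigned to $\mathrm{ReLU}'(0)$ systematically changes the output of backpropagation. Is the vector computed at such a point still a derivative in any sense?

Lee, Park and Aiken (2023) and Park, Chun and Lee (2024) answered yes for networks with biases. A small change of a bias moves a neuron to either side of its kink, so the computed vector can be matched with true gradients nearby.

Many architectures have no biases. Examples are T5 (Raffel et al., 2020), gated ReLU blocks (Shazeer, 2020) and bias-free convolutional denoisers (Mohan et al., 2020). Both papers show that correctness can then fail, and they give sufficient conditions to be checked at each point. This leaves open whether some convention is correct at *all* parameter values of such networks. The difficulty is that a weight vector is shared by all tokens of a batch, and it generally cannot move them all to the same side of the kink.

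We answer this question. Our contributions are:

- We prove that the slope $1/2$, and only this slope, is always correct for a gated block (**Theorem 1**). We extend the guarantee to any depth and any weight sharing within layers (**Theorem 2**). For gated transformers there is no exceptional parameter value.
- We characterize when the default slope $0$ is always correct for plain ReLU networks, and give an algorithm that works on every dataset (**Theorem 3**).
- We characterize all correct local tie-breaking rules (**Theorem 4**). This yields correct rules for max-pooling, where no rule that ignores the inputs works.
- We show that no local slope works for recurrent networks (**Proposition 1**), and that checking a slope other than $1/2$ is NP-complete (**Theorem 5**).

## 2 Background

For a locally Lipschitz function $F$, write

$$F'(\theta;d)=\lim_{t\downarrow0}\frac{F(\theta+td)-F(\theta)}{t},\qquad F^\circ(\theta;d)=\limsup_{\theta'\to\theta,\ t\downarrow0}\frac{F(\theta'+td)-F(\theta')}{t}.$$

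The first limit exists for all functions considered here. The Clarke subdifferential is

$$\partial F(\theta)=\{g:\langle g,d\rangle\le F^\circ(\theta;d)\text{ for all }d\}.$$

It equals the convex hull of the limits of gradients at points tending to $\theta$, and any null set of points may be ignored (Clarke, 1983, Theorem 2.5.1).

We call a vector $g$ **correct** at $\theta$ if $g\in\partial F(\theta)$ and, in case $F$ is differentiable at $\theta$, also $g=\nabla F(\theta)$. The correct vectors form a convex set. As in the earlier work, derivatives are taken with respect to the parameters and arithmetic is exact.

Bolte and Pauwels (2020, 2021) proved that backpropagation returns the gradient almost everywhere. Lee, Park and Aiken (2023) pointed out that this says nothing about the finitely many machine-representable parameters. They proved correctness everywhere for networks with biases. For layers without biases, their subgradient guarantee assumes that no kink is hit. They also bound the fraction of bad parameters on a grid $M$ by a quantity of order (number of neurons)$/|M|$.

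Park, Chun and Lee (2024) is the closest work. They treat minibatches, shared biases and intermediate slopes. For fully connected layers without biases, and for max-pooling, they give sufficient conditions based on linear independence of the inputs involved. We put no bound on the number of inputs at a kink and allow any linear dependence among them.

Other work replaces backpropagation. Lexicographic differentiation (Nesterov, 2005; Khan and Barton, 2013) and piecewise linearization (Griewank, 2013) produce subgradients of general programs, at a worst-case cost that grows with the dimension. Kakade and Lee (2018) obtain constant overhead by propagating a random direction. Bolte et al. (2023) and Tian and So (2025) prove hardness results for enumerating subgradients and for testing stationarity.

Our proofs use two existing devices. The first is to resolve kinks one layer after another, which Lee et al. and Park et al. do by perturbing biases. The second is that a rank-one change of a weight matrix acts on a nonzero input like a bias. Dherin et al. (2025) use this to move a context into the weights for a single token. Goldwaser et al. (2025) carry it through bias-free gated layers, and we borrow their word *controllable*. In our setting one change must serve all tokens, so it cannot prescribe the side on which each token lands. It is enough that negating the change reverses every side.

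## 3 Results: Backpropagation in Bias-Free Networks

Let $G_\lambda$ denote the output of backpropagation with $\mathrm{ReLU}'(0)=\lambda\in[0,1]$. We treat one block first and then deep networks. Both arguments use the following test.

**Lemma 1.** *If $F$ is locally Lipschitz and $F'(\theta;d)=\langle g,d\rangle$ for all $d$ in a nonempty open set $U$, then $g$ is correct at $\theta$.*

*Proof.* Fix $d\in U$ and any vector $e$, and choose $s>0$ with $d+se\in U$. Then

$$\langle g,e\rangle=\lim_{t\downarrow0}\frac{F(\theta+td+tse)-F(\theta+td)}{ts}\le F^\circ(\theta;e),$$

so $g\in\partial F(\theta)$. If $F$ is differentiable at $\theta$, the linear forms given by $g$ and $\nabla F(\theta)$ agree on $U$, so they are equal. ∎

### 3.1 The Gated Block

Let $h_1,\dots,h_T\in\mathbb R^n$ be the inputs of the block, over all tokens of all sequences in a batch. Let

$$o_t=W_{\rm down}\big(\mathrm{ReLU}(W_{\rm gate}h_t)\odot W_{\rm up}h_t\big),\qquad F=\Phi(o_1,\dots,o_T),$$

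where $\Phi$ is $C^1$ and the parameters are the three matrices.

**Theorem 1 (Single block).** *$G_{1/2}$ is correct for all inputs, losses and parameter values. There is an instance in which $F$ is a polynomial and $G_\lambda\ne\nabla F$ for every $\lambda\ne1/2$.*

*Proof.* Tokens with $h_t=0$ have constant output and contribute nothing to $G_\lambda$, so we discard them. Choose $u$ with $\langle u,h_t\rangle\ne0$ for all remaining $t$, and put $V=\mathbf 1u^\top$.

Let $G^\pm$ be the output of backpropagation when every kink of token $t$ gets the slope $\mathbb 1[\pm\langle u,h_t\rangle>0]$. Consider a direction $d$ whose gate component is close to $\pm V$. It moves every pre-activation of token $t$ with the sign of $\pm\langle u,h_t\rangle$. Hence $F'(\theta;d)=\langle G^\pm,d\rangle$, and both $G^+$ and $G^-$ are correct by Lemma 1.

The two slopes at each kink sum to $1$, and the output is affine in the slopes. Therefore $G_{1/2}=\frac12(G^++G^-)$ is correct.

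For the second claim, take scalar gate, up and down weights $w,r,c$, the inputs $1$ and $-1$, and the squared loss with both labels equal to $1$. One output is $crw$ and the other is $0$, so

$$F=\tfrac12(crw-1)^2+\tfrac12. \tag{1}$$

At $(w,r,c)=(0,1,1)$ we have $\nabla F=(-1,0,0)$ and $G_\lambda=(-2\lambda,0,0)$. ∎

*Note.* With the default slope $0$, gradient descent started at this point never moves, although the loss is a polynomial with nonzero gradient there.

### 3.2 Extension to Deep Networks

We use a model that also covers max-pooling. A **layered network** has parameters $\theta=(\theta_1,\dots,\theta_{L+1})$ and $L$ layers, each with finitely many units. A unit $k$ of layer $\ell$ outputs the largest of finitely many *candidates*:

$$z_{kj}=Z_{kj}(\theta_1,\dots,\theta_\ell,\,y_{<\ell}),\qquad y_k=\max_j z_{kj},\qquad F=\Phi(\theta,y).$$

Here $y_{<\ell}$ lists the outputs of the earlier layers, and $Z_{kj}$ and $\Phi$ are $C^1$. A ReLU has two candidates, the constant $0$ and its pre-activation.

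Each use of a neuron on a token or pixel is a separate unit. Attention, normalization and skip connections are part of the smooth maps. The parameters $\theta_\ell$ may be shared by all units of layer $\ell$ and reused afterwards. They only have to be absent from earlier layers.

Fix $\theta$. Let $A_k$ be the set of candidates that attain the maximum in unit $k$. A *selection* $p$ gives each unit a probability vector $p_k$ on $A_k$. It is *pure* if each $p_k$ is a point mass. At a ReLU kink, the weight on the pre-activation is the slope. Backpropagation returns the vector $G(p)$ defined by

$$
\begin{aligned}
G_{kj}&=\nabla_\theta Z_{kj}+\sum_m\frac{\partial Z_{kj}}{\partial y_m}G_m,\qquad G_k=\sum_{j\in A_k}p_{kj}G_{kj},\\
G(p)&=\nabla_\theta\Phi+\sum_m\frac{\partial\Phi}{\partial y_m}G_m .
\end{aligned}\tag{2}
$$

This vector is affine in the selection of any one layer when the others are fixed. Consequently, a random selection $\tilde p$ whose layers are independent satisfies

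$$\mathbb E\,G(\tilde p)=G(\mathbb E\,\tilde p). \tag{3}$$

We need three more terms, all referring to the fixed point $\theta$.

- The **normal** of a candidate in layer $\ell$ is $a_{kj}=\nabla_{\theta_\ell}Z_{kj}$.
- A unit $k$ is **silent** if the partial derivatives of $\Phi$ and of every $Z_{mj}$ with respect to $y_k$ vanish.
- A tie between $i,j\in A_k$ is **flat** if $z_{ki}-z_{kj}$, as a function of the parameters, is differentiable at $\theta$ with gradient zero.

**Lemma 2.** *Let $p$ be the pure selection that picks $j(k)\in A_k$. Suppose there are vectors $v_1,\dots,v_L$ such that, for every non-silent unit $k$ of layer $\ell$ and every $i\in A_k$, one of the following holds:*

*(a) $\langle a_{k,j(k)}-a_{ki},\,v_\ell\rangle>0$;*

*(b) the tie between $i$ and $j(k)$ is flat;*

*(c) $G_{ki}=G_{k,j(k)}$.*

*Then $G(p)$ is correct.*

*Proof.* Denote the directional derivative along $d=(d_1,\dots,d_{L+1})$ by a dot. Then

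$$\dot z_{kj}=\langle\nabla_\theta Z_{kj},d\rangle+\sum_m\frac{\partial Z_{kj}}{\partial y_m}\dot y_m,\qquad \dot y_k=\max_{j\in A_k}\dot z_{kj}. \tag{4}$$

We construct, by induction on $\ell$, a nonempty open set $U_\ell$ of tuples $(d_1,\dots,d_\ell)$ on which $\dot y_k=\langle G_k,d\rangle$ for all non-silent units in layers $1,\dots,\ell$. Both sides depend only on $d_1,\dots,d_\ell$. For $\ell=0$ there is nothing to prove.

Let $d_{<\ell}\in U_{\ell-1}$, let $d_\ell$ be arbitrary, and let $k$ be in layer $\ell$. Silent units have coefficient zero in (2) and (4), so the induction hypothesis gives

$$\dot z_{kj}=\langle G_{kj},d\rangle=\langle a_{kj},d_\ell\rangle+r_{kj}(d_{<\ell})$$

with $r_{kj}$ linear. The second equality holds because the earlier vectors $G_m$ have no $\theta_\ell$-component.

Now fix $d_{<\ell}$ and set $d_\ell=Rv_\ell$. For large $R$ we have $\dot z_{k,j(k)}>\dot z_{ki}$ for all of the finitely many pairs $(k,i)$ of type (a). These strict inequalities persist on an open neighborhood $U_\ell$ of this point, which we choose so that $d_{<\ell}$ stays in $U_{\ell-1}$. For pairs of type (b) or (c), the two derivatives are equal throughout $U_\ell$. Thus $\dot y_k=\dot z_{k,j(k)}=\langle G_k,d\rangle$ on $U_\ell$ for every non-silent $k$ of layer $\ell$. This completes the induction.

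It follows that $F'(\theta;d)=\langle G(p),d\rangle$ whenever $d_{\le L}\in U_L$. Lemma 1 finishes the proof. ∎

A **gated transformer** starts from trainable token embeddings $x_t\in\mathbb R^n$ and applies $L$ blocks

$$\tilde x_t=x_t+\mathrm{Attn}\big(N(x_1),\dots,N(x_T)\big)_t,\qquad h_t=N(\tilde x_t),\qquad x_t\leftarrow\tilde x_t+o_t,$$

followed by a $C^1$ read-out and loss. Here $o_t$ is as in Section 3.1, and $\mathrm{Attn}$ is masked softmax attention ending in an output matrix. The normalization is $N(x)=g\odot x/\sqrt{\varepsilon+\|x\|^2/n}$ with $\varepsilon>0$. Each sublayer has its own matrices and its own gain $g$. The read-out may be tied to the embeddings. There are no biases.

**Theorem 2 (Arbitrary depth).** *Consider a layered network of ReLUs. Suppose that at every kink the pre-activation has a nonzero normal, or the unit is silent, or the tie is flat. Then $G_{1/2}$ is correct. In particular, $G_{1/2}$ is correct for a gated transformer at every parameter value and on every batch.*

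*Proof.* Write $a_k$ for the normal of the pre-activation at a kink $k$. Choose $v_\ell$ not orthogonal to any nonzero $a_k$ in layer $\ell$. Put $\sigma_k=\operatorname{sign}\langle a_k,v_\ell\rangle$ if $a_k\ne0$, and $\sigma_k=1$ otherwise.

Draw independent uniform signs $s_1,\dots,s_L$, and give the kink $k$ of layer $\ell$ the slope $\mathbb 1[s_\ell\sigma_k>0]$. Every outcome satisfies Lemma 2 with the vectors $s_\ell v_\ell$, so every outcome gives a correct vector. Each slope has mean $1/2$. By (3), $G_{1/2}$ is an average of correct vectors.

In a gated transformer, let layer $\ell$ consist of the ReLUs of block $\ell$. Let $\theta_\ell$ be the parameters needed for their pre-activations but for no earlier ones, and let $\theta_{L+1}$ be the rest. Then $\theta_\ell$ contains the matrix $W_{\rm gate}$ of block $\ell$.

Consider neuron $i$ on token $t$. The component of its normal along row $i$ of $W_{\rm gate}$ is $h_t$, so the normal is nonzero if $h_t\ne0$. If $h_t=0$, the unit is silent, because its output is used only in a product with $(W_{\rm up}h_t)_i=0$. ∎

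*Note.* The theorem extends to any continuous piecewise-$C^1$ activation $\rho$, such as leaky ReLU, ReLU6 or hard-swish. Near a breakpoint $t_0$, it is a $C^1$ function plus $(\rho'_+(t_0)-\rho'_-(t_0))\,\mathrm{ReLU}(t-t_0)$. The slope $1/2$ then corresponds to the mean of the two one-sided derivatives.

In an **ungated transformer**, such as a T5 encoder, the block is $o_t=W_{\rm down}\mathrm{ReLU}(W_{\rm gate}h_t)$. Theorem 2 applies unless an entire vector $h_t$ is zero. This is exponentially rare even on a ternary grid, as we show in Appendix A.1.

**Corollary 1.** *Let $M\subset\mathbb R$ be finite. For an ungated transformer on $T$ tokens, the fraction of parameter vectors with entries in $M$ at which $G_{1/2}$ is not correct is at most $TL(L+1)(2/|M|)^n$.*

### 3.3 Algorithm for Plain ReLU Networks

Without a residual stream, zero inputs are common and need separate treatment. A **plain network** is a layered network whose units are $y_k=\mathrm{ReLU}(\langle w_k,h_k\rangle)$, of the following form.

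- In layer 1, $\theta_1$ is a collection of filters in $\mathbb R^n$ and $w_k$ is one of them. The input $h_k$ is a *data vector*, meaning a sample or an image patch.
- In layer $\ell\ge2$, $w_k$ is a list of coordinates of $\theta_\ell$, and $h_k$ is a list of earlier outputs.

This includes bias-free fully connected and convolutional networks on any batch.

The algorithm below carries an auxiliary value $b_k$, which is used only when the whole input of a unit is zero. It needs a vector $u$ with $\langle u,x\rangle\ne0$ for every nonzero data vector $x$. The choice $u=(1,\tau,\dots,\tau^{n-1})$ works for all but finitely many $\tau$. The numbers $\langle u,x\rangle$ are computed once per dataset.

> **Algorithm 1.** Visit the units in order of layers. For each, set an output $y$, an auxiliary value $b$ and a slope $s$.
>
> 1. In layer 1, with data vector $x$, compute $z=\langle w,x\rangle$.
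>    - If $z>0$, set $(y,b,s)=(z,0,1)$.
>    - If $z=0$ and $\langle u,x\rangle>0$, set $(y,b,s)=(0,\langle u,x\rangle,1)$.
>    - Otherwise set $(y,b,s)=(0,0,0)$.
> 2. In later layers, let $h$ and $\beta$ list the values $y$ and $b$ of the unit's inputs.
>    - If $h\ne0$, compute $z=\langle w,h\rangle$ and set $(y,b,s)=(\mathrm{ReLU}(z),0,\mathbb 1[z>0])$.
>    - If $h=0$, compute $z=\langle w,\beta\rangle$ and set $(y,b,s)=(0,\mathrm{ReLU}(z),\mathbb 1[z>0])$.
> 3. Run the usual backward pass with activations $y$ and slopes $s$.

The forward pass uses one inner product per unit, as usual, together with a zero test.

**Theorem 3 (Plain networks).** *Fix a finite set of data vectors.*

*(i) $G_0$ is correct for all plain networks, losses and parameter values if and only if the nonzero data vectors lie in an open half-space $\{x:\langle q,x\rangle>0\}$.*

*(ii) For any data, Algorithm 1 returns an element of $\partial F(\theta)$ at every $\theta$.*

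The proof is in Appendix B. By (i), the default slope is always correct on nonnegative pixel intensities. The guarantee is lost if a nonconstant set of data vectors is centered to have mean zero.

## 4 Validation on Exact Examples

The following examples can be checked by hand. We report no numerical experiments.

**Nested kinks.** Apply $x\mapsto\mathrm{ReLU}(\beta x+\mathrm{ReLU}(\alpha x))$ to the inputs $\pm1$ and subtract the results:

$$F(\alpha,\beta)=\mathrm{ReLU}\big(\beta+\mathrm{ReLU}(\alpha)\big)-\mathrm{ReLU}\big(-\beta+\mathrm{ReLU}(-\alpha)\big).$$

At the origin all four units are at kinks, and the inputs are linearly dependent. The four sign choices in the proof of Theorem 2 give the gradients $(1,1)$ and $(0,1)$, twice each. Their mean is $G_{1/2}=(\frac12,1)$. The default output $G_0=(0,0)$ is not a subgradient, since $\partial F/\partial\beta\ge1$ almost everywhere.

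**Plain networks.** The table gives derivatives with respect to $w_1$.

| Loss | Point | True value | Slope $\lambda$ | Algorithm 1 |
|---|---|---|---|---|
| $\mathrm{ReLU}(w_1)-\mathrm{ReLU}(-w_1)$ | $0$ | $1$ | $2\lambda$ | $1$ |
| $\mathrm{ReLU}(w_2\,\mathrm{ReLU}(w_1))$ | $(0,-1)$ | $0$ | $-\lambda^2$ | $0$ |

No constant slope handles both rows. In the second row the outer unit has input zero and is neither silent nor flat. So the hypothesis of Theorem 2 cannot be dropped.

**Pooling.** Apply a scalar filter $w$ to the windows $(1,0,3)$ and $(2,0,3)$, pool, and subtract:

$$F(w)=\max(w,0,3w)-\max(2w,0,3w)\equiv0 .$$

At $w=0$, sending the gradient to the first maximizer returns $-1$. Splitting it equally returns $-\frac13$. A bias would not help, because it cancels. The next section identifies the rules that do work.

## 5 A General Framework for Tie-Breaking

A **local rule** $\pi$ assigns a probability vector $\pi(a)$ on $\{1,\dots,m\}$ to every finite list $a=(a_1,\dots,a_m)$ of distinct vectors in any $\mathbb R^n$. To backpropagate under $\pi$, list the normals of the tied candidates of each unit, delete repetitions, and weight the retained candidates by $\pi$. Constant slopes, first-index routing and equal splitting are examples.

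**Definition 1 (Controllable point).** A parameter value is *controllable* if, in every non-silent unit, any two tied candidates have different normals or form a flat tie.

For ReLUs this is the hypothesis of Theorem 2. The table lists sufficient conditions for common units. In each row the relevant trainable weights belong to $\theta_\ell$.

| Unit | Component of the normal | Sufficient condition |
|---|---|---|
| ReLU with a bias | $1$ | none needed |
| Gated ReLU | input $h$ | none needed |
| Dense or convolutional ReLU | input $h$ | $h\ne0$ |
| ReLU after $W+BA$, with $W$ frozen | $Ah$ | $Ah\ne0$ |
| ReLU of an attention score $\langle W_Qh,\kappa\rangle$ | $\kappa h^\top$ | $h\ne0$ and $\kappa\ne0$ |
| Max-pooling of responses $\langle w,h_j\rangle$ | patch $h_j$ | tied patches differ, or their responses agree near $\theta$ |

A ReLU followed by max-pooling is treated as one unit with the extra candidate $0$.

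**Definition 2 (Linear rule).** A local rule is *linear* if, for every finite family of lists in a common $\mathbb R^n$, there is a random vector $v$ with the following property. For each list $a$ in the family, the maximizer of $j\mapsto\langle a_j,v\rangle$ is almost surely unique and has law $\pi(a)$.

These are the random linear utility models of decision theory. The two steps of the converse below correspond to the extremeness and linearity axioms of Gul and Pesendorfer (2006).

**Theorem 4 (Classification of local rules).** *For a local rule $\pi$ the following are equivalent.*

*(i) $\pi$ is linear.*

*(ii) Backpropagation under $\pi$ is correct at every controllable point of every layered network.*

*(iii) It returns $0$ at every controllable point of every layered network with $F\equiv0$.*

*Proof.* (i)⇒(ii). Independently for each layer, draw the vector $v_\ell$ that Definition 2 provides for the lists of that layer. In each unit, select the retained candidate that maximizes $\langle a_{kj},v_\ell\rangle$. A tied candidate with a different normal satisfies (a) of Lemma 2. In a non-silent unit, one with the same normal satisfies (b). So the resulting vector is almost surely correct. By (3), its mean is the output under $\pi$.

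(ii)⇒(iii) is immediate.

(iii)⇒(i). We use two-layer networks with $\theta_1=\xi\in\mathbb R$ and $\theta_2=w\in\mathbb R^n$, evaluated at the origin. The first layer is the single unit $y=\max(0,\xi)$. Every unit below has distinct normals, so the origin is controllable.

1. **Only extreme points receive weight.** Backpropagation assigns derivatives $\lambda$ and $\lambda-1$ to the nonnegative functions $y$ and $y-\xi$, for some $\lambda$. Let $r$ be one of the two whose assigned derivative $\rho$ is nonzero.

   Suppose that $a_i$ lies in the convex hull of the other entries of a list $a$. Then
   $$F=\max_j\big(\langle a_j,w\rangle-\mathbb 1[j=i]\,r\big)-\max_j\langle a_j,w\rangle\equiv0,$$
   because both maxima equal $\max_{j\ne i}\langle a_j,w\rangle$. The $\xi$-component of the output is $-\pi_i(a)\rho$. Hence $\pi_i(a)=0$.

2. **Finitely many lists have a joint law.** Let $a^1,\dots,a^q$ be lists in $\mathbb R^n$. Choose $t_1,\dots,t_q>0$ so that the sums $b_\sigma=\sum_kt_ka^k_{\sigma_k}$ are distinct for distinct index tuples $\sigma$. This only requires $t$ to avoid finitely many proper subspaces. Order the sums into a list $b$ and put $\mu=\pi(b)$.

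   Fix $(k_0,j_0)$ and set $z_{kj}=\langle a^k_j,w\rangle+\mathbb 1[(k,j)=(k_0,j_0)]\,\xi$. Then
   $$F=\max_\sigma\sum_kt_kz_{k,\sigma_k}-\sum_kt_k\max_jz_{kj}\equiv0,$$
   where all $q+1$ maxima are units of layer 2. The $\xi$-component of the output is
   $$t_{k_0}\big(\mu\{\sigma:\sigma_{k_0}=j_0\}-\pi_{j_0}(a^{k_0})\big).$$
   It must vanish, so the $k$-th marginal of $\mu$ is $\pi(a^k)$ for every $k$.

By step 1, if $\mu(\sigma)>0$ then $b_\sigma$ lies outside the convex hull of the other sums. It is therefore the unique maximizer of some linear functional $v_\sigma$. Changing one entry of $\sigma$ shows that $\sigma_k$ is the unique maximizer of $\langle a^k_j,v_\sigma\rangle$ for each $k$. The random vector $v_\sigma$ with $\sigma\sim\mu$ satisfies Definition 2. ∎

**Corollary 2.**

*(a) If a linear rule ignores the vectors in lists of length $m\ge2$, then $m=2$ and its weights are $(\frac12,\frac12)$.*

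*(b) The rule that selects the lexicographically largest normal is linear.*

*(c) Exactly one linear rule is invariant under orthogonal maps. It is obtained by taking $v$ standard Gaussian.*

The proof is in Appendix A.2. When $\theta_\ell$ consists of the filters, (b) gives a simple repair for max-pooling: among tied positions, send the gradient to the one whose input patch is lexicographically largest. Under the rule in (c), the weighted mean of the normals is the classical Steiner point of their convex hull (Schneider, 2014).

### 5.1 Limits of local rules

A layered network allows any sharing within a layer, but it controls each kink through parameters that earlier layers do not use. This restriction is needed.

**Proposition 1.** *Consider the recurrent network $h_t=\mathrm{ReLU}(wh_{t-1}+ux_t)$ with $h_0=0$. No slope that depends only on the weights $(w,u)$ and the current input $(h_{t-1},x_t)$ always yields a Clarke subgradient. This holds even if all these inputs are nonzero.*

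One might also hope to keep the default slope and test its output. Unless $\mathrm P=\mathrm{NP}$, no efficient test is both necessary and sufficient.

**Theorem 5.** *Fix a rational $\lambda\in[0,1]$. Given rational $c_i$ and $x_i$, let $F(w)=\sum_ic_i\,\mathrm{ReLU}(\langle w,x_i\rangle)$, and ask whether $G_\lambda\in\partial F(0)$ at $w=0$. For $\lambda=1/2$ the answer is always yes. For every other $\lambda$ the problem is NP-complete.*

Both proofs are in Appendix C.

### 5.2 Connection to Stochastic Gradient Descent

Stochastic gradient descent with backpropagation is known to approach Clarke critical points once a null set of initializations and step sizes is excluded (Bolte and Pauwels, 2020). With the slope $1/2$, gated transformers need no such exclusion.

**Corollary 3.** *Let $F$ be the mean cross-entropy loss of a gated transformer on a finite set of sequences. Run stochastic gradient descent with independent uniform minibatches and slope $1/2$. Use any initial point and any step sizes $\alpha_i\ge0$ with $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$. If the iterates are almost surely bounded, then almost surely the loss converges and every limit point satisfies $0\in\partial F$.*

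*Proof.* Davis et al. (2020) prove this conclusion, under the same step-size and boundedness assumptions, for any locally Lipschitz $F$ definable in an o-minimal structure. They require each stochastic gradient to have conditional mean in $\partial F$ and conditional variance bounded by a locally bounded function of the iterate.

Our $F$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). The slopes do not depend on the minibatch, so the conditional mean is the full-batch $G_{1/2}$. It lies in $\partial F$ by Theorem 2. The variance condition holds because the partial derivatives in (2) are continuous and the slopes lie in $[0,1]$. ∎

## 6 Conclusion

Backpropagation does not need biases to be correct. At a kink with nonzero input, a weight perturbation and its negative resolve the kink in opposite ways, however many tokens share the weights. Averaging over one sign per layer shows that the slope $1/2$ is correct. In gated transformers the kinks with zero input are silent, so the guarantee holds everywhere. For general ties, the correct local rules are exactly those given by a random linear functional.

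### 6.1 Limitations

- **Exact arithmetic.** The results cover all machine-representable parameter values, but they do not model rounding in the forward or backward pass.
- **Uncontrollable ties.** Theorem 4 says nothing about a non-silent, non-flat tie between equal normals. Theorem 3 handles such ties in plain networks only. For Algorithm 1 we prove membership in $\partial F$, but not equality with $\nabla F$ at every differentiable point.
- **Training quality.** We do not claim that the slope $1/2$ improves accuracy. The experiments of Bertoin et al. (2021) favored the slope $0$.

### 6.2 Future Work

It remains open whether a small amount of auxiliary state, as in Algorithm 1, can resolve pooling ties between patches that coincide by accident. Another question is whether the guarantees survive rounding in an approximate form.

## References

- D. Bertoin, J. Bolte, S. Gerchinovitz, E. Pauwels. Numerical influence of ReLU′(0) on backpropagation. NeurIPS, 2021.
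- J. Bolte, R. Boustany, E. Pauwels, B. Pesquet-Popescu. On the complexity of nonsmooth automatic differentiation. ICLR, 2023.
- J. Bolte, E. Pauwels. A mathematical model for automatic differentiation in machine learning. NeurIPS, 2020.
- J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 2021.
- F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.
- B. Dherin, M. Munn, H. Mazzawi, M. Wunder, J. Gonzalvo. Learning without training: The implicit dynamics of in-context learning. arXiv:2507.16003, 2025.
- M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.
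- A. Goldwaser, M. Munn, J. Gonzalvo, B. Dherin. Equivalence of context and parameter updates in modern transformer blocks. arXiv:2511.17864, 2025.
- A. Griewank. On stable piecewise linearization and generalized algorithmic differentiation. *Optimization Methods and Software*, 2013.
- F. Gul, W. Pesendorfer. Random expected utility. *Econometrica*, 2006.
- S. Kakade, J. D. Lee. Provably correct automatic subdifferentiation for qualified programs. NeurIPS, 2018.
- K. A. Khan, P. I. Barton. Evaluating an element of the Clarke generalized Jacobian of a composite piecewise differentiable function. *ACM Transactions on Mathematical Software*, 2013.
- W. Lee, S. Park, A. Aiken. On the correctness of automatic differentiation for neural networks with machine-representable parameters. ICML, 2023.
- S. Mohan, Z. Kadkhodaie, E. P. Simoncelli, C. Fernandez-Granda. Robust and interpretable blind image denoising via bias-free convolutional neural networks. ICLR, 2020.
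- S. Park, S. Chun, W. Lee. What does automatic differentiation compute for neural networks? ICLR, 2024.
- C. Raffel et al. Exploring the limits of transfer learning with a unified text-to-text transformer. *JMLR*, 2020.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
- N. Shazeer. GLU variants improve transformer. arXiv:2002.05202, 2020.
- L. Tian, A. M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. SODA, 2025.
- V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 1996.

## Appendix A: Proofs of the Corollaries

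### A.1 Proof of Corollary 1

Draw all parameters independently and uniformly from $M$. Fix a token and a set $S$ of coordinates. The token's embedding vanishes on $S$ with probability at most $|M|^{-|S|}$.

Each residual update has the form $x'=x+Wc$, where $W$ is independent of $(x,c)$. Condition on $(x,c)$. If $c=0$, then $x'=x$. If $c\ne0$, the coordinates of $x'$ are independent, and each vanishes with probability at most $1/|M|$. Thus

$$\Pr(x'_S=0)\le\Pr(x_S=0)+|M|^{-|S|}.$$

The vector $\tilde x_t$ of block $\ell$ follows $2\ell-1$ updates, so it vanishes on $S$ with probability at most $2\ell|M|^{-|S|}$.

We have $h_t=0$ exactly when $\tilde x_t$ vanishes on the support of the gain $g$, which is independent of $\tilde x_t$. Hence

$$\Pr(h_t=0)\le2\ell\;\mathbb E\,|M|^{-|\operatorname{supp}g|}\le2\ell\,(2/|M|)^n .$$

Sum over the $T$ tokens and over $\ell\le L$, and apply Theorem 2. ∎

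### A.2 Proof of Corollary 2

(a) Let $m\ge3$. For each position $i$ there is a list in $\mathbb R$ whose $i$-th entry lies strictly between two others. That entry is never a unique maximizer. So all weights would vanish, which is impossible. For $m=2$, apply Definition 2 to the lists $(0,1)$ and $(1,0)$. It gives $\pi_1(0,1)=\Pr(v<0)=\pi_2(1,0)$, so the two weights are equal.

(b) For a finite family of lists, take $v=(1,\tau,\dots,\tau^{n-1})$ with $\tau>0$ small enough.

(c) The Gaussian rule is linear and invariant. Conversely, let $\pi$ be linear and invariant. Fix a list $a$ of length $m\ge2$ and an index $j$. Let

$$C=\{v:\langle a_j-a_i,v\rangle>0\text{ for all }i\ne j\},$$

and let $\gamma$ be the Gaussian measure of $C$.

For $v\ne0$, the set of orthogonal matrices $R$ with $R^\top v\in C$ has Haar measure $\gamma$. It is cut out by $m-1$ inequalities that are linear in $R$, so these sets form a class of finite VC dimension. By the uniform convergence theorem of Vapnik and Chervonenkis (1971), for every $\delta>0$ there are orthogonal $R_1,\dots,R_N$ with

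$$\sup_{v\ne0}\Big|\frac1N\sum_{r=1}^N\mathbb 1[R_r^\top v\in C]-\gamma\Big|\le\delta .$$

Apply Definition 2 to the lists $R_1a,\dots,R_Na$. The resulting $v$ is almost surely nonzero, and $\Pr(R_r^\top v\in C)=\pi_j(R_ra)=\pi_j(a)$ for each $r$. Taking expectations gives $|\pi_j(a)-\gamma|\le\delta$. Since $\delta$ is arbitrary, $\pi_j(a)=\gamma$. ∎

## Appendix B: Proof of Theorem 3

### B.1 The default slope

**Sufficiency.** Suppose that $\langle q,x\rangle>0$ for all nonzero data vectors $x$. The slope $0$ selects the constant candidate at each kink. We apply Lemma 2. Let every filter component of $v_1$ be $-q$, and let $v_\ell=-\mathbf 1$ for $\ell\ge2$.

At a kink with $h_k\ne0$, the quantity in condition (a) is $\langle q,h_k\rangle>0$ in layer 1. In later layers it is $\|h_k\|_1>0$, because $h_k\ge0$.

At a kink with $h_k=0$, the pre-activation has zero partial derivative with respect to $\theta$. Every unit $m$ that feeds it has output zero, hence slope zero, hence $G_m=0$. By (2), both candidates are assigned the zero vector, so condition (c) holds.

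**Necessity.** Suppose that no such $q$ exists. By Gordan's theorem, the nonzero data vectors satisfy a nontrivial linear relation with nonnegative coefficients. Take one of minimal support:

$$\sum_{i=1}^m\alpha_ix_i=0,\qquad \alpha_i>0,\quad m\ge2 .$$

Every linear relation among $x_1,\dots,x_m$ is a multiple of $\alpha$. Otherwise, subtracting a suitable multiple of it from $\alpha$ would give a nonzero nonnegative relation with smaller support.

Let $F(w)=\sum_ic_i\,\mathrm{ReLU}(\langle w,x_i\rangle)$, with $c_1=-1$ and $c_i=1$ for $i>1$. At $w=0$ we have $G_0=0$.

The set $\partial F(0)$ is the convex hull of the vectors $\sum_ic_i\mathbb 1[\langle v,x_i\rangle>0]\,x_i$, over all $v$ orthogonal to no $x_i$. By the relation $\alpha$, each such $v$ has $\langle v,x_i\rangle>0$ for some $i$. So $0\in\partial F(0)$ would give $\sum_ic_ip_ix_i=0$ with $p\ge0$ and $p\ne0$.

Then $c_ip_i=\tau\alpha_i$ for some $\tau$. The index $1$ forces $\tau\le0$ and the index $2$ forces $\tau\ge0$. Hence $p=0$, a contradiction. ∎

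### B.2 Correctness of Algorithm 1

For small $t>0$ put $\eta_\ell=t^{L+1-\ell}$, so that $\eta_{\ell-1}=t\eta_\ell$. Define $\theta(t)$ by adding $\eta_1u$ to every first-layer filter and subtracting $\eta_\ell$ from every coordinate of $\theta_\ell$ for $2\le\ell\le L$.

We claim that for small $t$, each unit $k$ of layer $\ell$ behaves at $\theta(t)$ as follows.

- If $y_k>0$, its pre-activation is $y_k+O(\eta_\ell)$.
- If $b_k>0$, its pre-activation is $\eta_1\big(b_k+O(\eta_\ell)\big)$.
- Otherwise its output vanishes on a neighborhood of $\theta(t)$.

The first two cases are exactly those with $s_k=1$.

In layer 1 the pre-activation is $\langle w,x\rangle+\eta_1\langle u,x\rangle$. The claim follows because $\langle u,x\rangle=0$ only for $x=0$, and then the unit is identically zero.

Let $\ell\ge2$ and assume the claim for earlier layers. If $h\ne0$, the input at $\theta(t)$ is $h+O(\eta_{\ell-1})$. The pre-activation is therefore

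$$\langle w,h\rangle-\eta_\ell\|h\|_1+O(\eta_{\ell-1}).$$

This has the claimed form if $\langle w,h\rangle>0$, and is strictly negative otherwise.

If $h=0$ and $\beta\ne0$, the input is $\eta_1(\beta+O(\eta_{\ell-1}))$. Since $\beta\ge0$, the same computation applies with $\beta$ in place of $h$ and an overall factor $\eta_1$. If $h=\beta=0$, all inputs vanish near $\theta(t)$, and so does the output. This proves the claim.

Let $F_s$ be the $C^1$ function obtained by replacing the ReLU of each unit $k$ with multiplication by $s_k$. By the claim, $F=F_s$ near $\theta(t)$. Hence

$$\nabla F(\theta(t))=\nabla F_s(\theta(t))\longrightarrow\nabla F_s(\theta)\qquad(t\downarrow0),$$

so $\nabla F_s(\theta)\in\partial F(\theta)$.

In every branch of the algorithm, $y_k=s_k\langle w_k,h_k\rangle$. Thus the activations of $F_s$ at $\theta$ are the values $y_k$, and step 3 computes $\nabla F_s(\theta)$. ∎

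## Appendix C: Impossibility and Hardness

### C.1 Proof of Proposition 1

Work near $(w,u)=(-2,1)$. Write $\delta=w+2$ and $\delta_\pm=\mathrm{ReLU}(\pm\delta)$. On the sequence $(1,2,1,2)$ the states are

$$h_1=u,\qquad h_2=u\delta_+,\qquad h_3=wh_2+u,\qquad h_4=(1+w^2)\,u\delta_+ .$$

On the sequence $(1,3,2)$ they are

$$\bar h_1=u,\qquad \bar h_2=u(w+3),\qquad \bar h_3=\mathrm{ReLU}\big(u\delta(\delta-1)\big).$$

At $(-2,1)$ the kinks are $h_2$, $h_4$ and $\bar h_3$. All three have the input $(1,2)$, so they receive the same slope $\lambda$. No unit has a zero input. Backpropagation assigns these three states the $w$-derivatives $\lambda$, $\lambda(1+4\lambda)$ and $-\lambda$.

Consider the two losses

$$h_2-\bar h_3=u\delta-u\delta_-^2,\qquad h_4-5h_2=(w-2)\,u\,\delta_+^2 .$$

Both are $C^1$ near the point, with $w$-derivatives $1$ and $0$ there. Backpropagation returns $2\lambda$ and $4\lambda(\lambda-1)$. The first loss requires $\lambda=\frac12$ and the second requires $\lambda\in\{0,1\}$. ∎

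### C.2 Proof of Theorem 5

Discard any $x_i=0$. The case $\lambda=1/2$ follows from Theorem 2.

**Membership in NP.** The set $\partial F(0)$ is the convex hull of the gradients of $F$ on the open cells cut out by the hyperplanes $x_i^\perp$. By Carathéodory's theorem, membership is certified by the sign vectors of at most $\dim w+1$ cells. Linear programming verifies that these cells are nonempty and that $G_\lambda$ lies in the convex hull of their gradients.

**Hardness.** We reduce from unweighted Max-Cut (Garey, Johnson and Stockmeyer, 1976). Take a graph with vertices $1,\dots,n$, edge set $E$ and maximum cut size $\kappa^*$, together with a threshold $\kappa\ge0$. For $w=(w_0,w_1,\dots,w_n)$ define

$$H(w)=\sum_{\{i,j\}\in E}\Big[2|w_0|+\max(|w_0|,|w_i+w_j|)-\max(|w_0|,|w_i|)-\max(|w_0|,|w_j|)\Big],$$

$$F(w)=H(w)+\tau\big(\mathrm{ReLU}(w_0)-\mathrm{ReLU}(-w_0)\big),\qquad \tau=\frac{2|E|+\kappa}{2\lambda-1}.$$

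The identities $\max(|s|,|t|)=\frac12(|s+t|+|s-t|)$ and $|s|=\mathrm{ReLU}(s)+\mathrm{ReLU}(-s)$ put $F$ in the required form, with polynomially many terms.

At $w=0$ each absolute value contributes zero to backpropagation, so $G_\lambda=2\lambda\tau e_0$. Since $F=H+\tau w_0$,

$$G_\lambda\in\partial F(0)\iff(2|E|+\kappa)\,e_0\in\partial H(0). \tag{5}$$

The function $H$ is unchanged when $(w_1,\dots,w_n)$ is negated, so the convex set $\partial H(0)$ has the same symmetry. Therefore $ce_0\in\partial H(0)$ exactly when $c$ lies in the projection of $\partial H(0)$ onto coordinate $0$.

Off the hyperplanes, $\partial H/\partial w_0=\operatorname{sign}(w_0)\,Q(w)$, where

$$Q(w)=\sum_{\{i,j\}\in E}\Big(\mathbb 1\big[|w_i+w_j|<|w_0|\big]+\mathbb 1\big[|w_i|>|w_0|\big]+\mathbb 1\big[|w_j|>|w_0|\big]\Big).$$

An edge contributes $3$ only if $w_i$ and $w_j$ have opposite signs. Otherwise it contributes at most $2$. Hence $0\le Q\le2|E|+\kappa^*$.

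The upper bound is attained by taking $w_i=\pm2$ according to a maximum cut, with either $w_0=1$ or $w_0=-1$. These points lie on none of the hyperplanes. The projection is therefore the interval $[-(2|E|+\kappa^*),\,2|E|+\kappa^*]$. By (5), $G_\lambda\in\partial F(0)$ if and only if $\kappa\le\kappa^*$. ∎
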